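# THE COST OF GLOBAL MINIMIZATION IN CONSTRAINED PARABOLIC BOUNDARY CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study global minimization for bound constrained boundary control of the one-dimensional heat equation with a nonlinear boundary law. The objective consists of a terminal tracking term, a linear boundary observation, and a Tikhonov term of weight $\alpha\in[0,1]$. The data are bounded and Lipschitz continuous, the boundary law has two bounded derivatives, and no convexity or smallness is assumed. We compute a control whose cost is within $\epsilon$ of the global minimum in time $\exp(O(\log^3(1/\epsilon)))$, uniformly in $\alpha$, and in time $\epsilon^{-O(1/\alpha)}$ when $\alpha>0$. Under the exponential time hypothesis the first bound is optimal, up to the constant in the exponent, both for $\alpha=0$ and for $\alpha=\epsilon$. The lower bound is a worst case over the boundary law and the linear observation.

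**Key words.** global optimization, parabolic boundary control, constrained compact fixed point problems, dynamic programming, exponential time hypothesis

**AMS subject classifications.** 49M25, 65K10, 68Q17, 90C26

## 1. Introduction.

In this paper we ask how much work is needed to find the global minimum $f^*$ of

$$f(u)=\frac12\int_0^1(y(1,x)-z(x))^2dx+\int_0^1\eta(t)y(t,1)\,dt+\frac\alpha2\int_0^1u^2(t)\,dt, \tag{1.1}$$

where $y$ solves, for $0<t,x<1$,

$$y_t=y_{xx},\quad y(0,x)=y_0(x),\quad y_x(t,0)=0,\quad y_x(t,1)=g(y(t,1))+u(t), \tag{1.2}$$

and $u$ ranges over $\mathcal U=\{u\in L^\infty(0,1)\mid u_{min}\le u\le u_{max}\}$. The gradient of $f$ is $\alpha u+d(\cdot,1)$, where

$$-d_t=d_{xx},\quad d(1,\cdot)=y(1,\cdot)-z,\quad d_x(t,0)=0,\quad d_x(t,1)=g'(y(t,1))d(t,1)+\eta(t). \tag{1.3}$$

For $\alpha>0$ a minimizer therefore solves the constrained compact fixed point problem $u=\mathcal P(\mathcal K(u))$. Here $\mathcal K(u)=-d(\cdot,1)/\alpha$ and $\mathcal P$ is the projection onto $\mathcal U$.

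With $\eta=0$ this is the problem that motivated the multilevel method of Kelley and Sachs [8]. The term with $\eta$ only adds a boundary datum to the adjoint equation, and such a datum appears in their test problem [8, (4.8)]. Their method converges rapidly near a nondegenerate solution, and the initial iterate is left to a coarse mesh computation. Since $f$ need not be convex, that computation may select the wrong solution. Their experiments also need finer coarse meshes as $\alpha$ decreases, and an exhaustive search costs exponentially much in the number of mesh points.

We determine the cost of the global problem. Under the bounds on the data in Assumption 2.1, and apart from a factor polynomial in the length of the input, our results are as follows.

* A control with $f(u)\le f^*+\epsilon$ can be computed in time $\exp(C\log^3(1/\epsilon))$, with $C$ independent of $\alpha\in[0,1]$ (Theorem 3.1). For $\alpha>0$, time $\epsilon^{-C/\alpha}$ also suffices (Theorem 3.2).
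* If the exponential time hypothesis holds, there is $c>0$ such that no algorithm approximates $f^*$ within $\epsilon$ in time $O(\exp(c\log^3(1/\epsilon)))$. This is so even for $y_0=z=0$, the constraint $|u|\le1$, and either $\alpha=0$ or $\alpha=\epsilon$ (Theorem 4.6).

The *exponential time hypothesis* (ETH) [7] asserts that, for some $c'>0$, no deterministic algorithm decides satisfiability of 3-CNF formulas with $N$ variables in time $O(2^{c'N})$. In our hard examples $g$ and $\eta$ depend on the formula. We do not know whether the lower bound persists for $\eta=0$ or for a fixed physical law $g$. The constants are large, and we make no claim of practical efficiency.

Earlier work on global minimization in function space is of a different kind. Ahmad Ali, Deckelnick, and Hinze [2] certify global optimality in semilinear elliptic control when the adjoint state is small. Houska and Chachuat [5] bound the work of a complete search in Hilbert space. Their bound is quasi-polynomial when expansions in a fixed basis converge exponentially. It is exponential in a power of $1/\epsilon$ when they converge algebraically, as they do for controls with corners or jumps. Dynamic programming on reduced models is used for feedback design in [9]. We know of no earlier quasi-polynomial bound for (1.1), and of no lower bound.

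The upper bounds combine known devices: compression of a convolution history by exponentials, as in [10], trimming of a dynamic program [6], and enumeration of a few nonconvex directions [12]. The main work is in the lower bound. There we show that the rod can serve as a memory with about $\log(1/\epsilon)$ time scales, each holding about $\log(1/\epsilon)$ numbers of $\log(1/\epsilon)$ bits. Reductions of subexponential size were used for quasi-polynomial lower bounds in [1]. For the role of width in finite dimensional nonconvex problems see [3], [4].

In § 2 we show that few numbers determine the state. The algorithms are in § 3 and the hard examples in § 4.

## 2. The Basic Estimate.

### 2.1. Assumptions and Stability.

**ASSUMPTION 2.1.** *The functions $y_0$, $z$, $\eta$, and $u_{min}\le u_{max}$ are bounded by $\Lambda$ and have Lipschitz constant $\Lambda$. Moreover $g\in C^2(\mathbb R)$, $|g(0)|,|g'|,|g''|\le\Lambda$, and $0\le\alpha\le1$.*

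Running time refers to a Turing machine. The input consists of rational $\alpha$ and $\epsilon\le1/2$ and of piecewise polynomial data of degree at most five, with rational knots and coefficients. The algorithms use only point values of the data and of $g'$. In §§ 2 and 3, Assumption 2.1 is in force, $C$ depends only on $\Lambda$, and we omit from running times a factor polynomial in the input length.

Let $q=u+g(y(\cdot,1))$ be the flux, and let $y^0$ be the solution with initial value $y_0$ and zero flux. Then

$$y(t,x)=y^0(t,x)+\int_0^t\Gamma(t-s,x)q(s)\,ds,\qquad \Gamma(t,x)=1+2\sum_{n\ge1}(-1)^ne^{-n^2\pi^2t}\cos n\pi x. \tag{2.1}$$

We write $k(t)=\Gamma(t,1)$. For $0<t\le1$,

$$|\Gamma(t,x)|\le k(t)\le Ct^{-1/2},\qquad|\Gamma_t(t,x)|\le Ct^{-3/2}. \tag{2.2}$$

The Neumann series of the Volterra operator with kernel $\Lambda k$ converges. Hence, in the norm of either $L^2$ or $L^\infty$,

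$$|e|\le|a|+\Lambda k*|e|\quad\text{implies}\quad\|e\|\le C\|a\|. \tag{2.3}$$

**LEMMA 2.1.** *For controls in $\mathcal U$ the following hold.*

(a) *$y$, $q$, and $d$ are bounded by $C$. The traces $y(\cdot,1)$ and $d(\cdot,1)$ are Hölder continuous with exponent $1/2$ and constant $C$.*

(b) *If two controls agree after time $t_0$, then $\|y(t)-\tilde y(t)\|_\infty\le C\|y(t_0)-\tilde y(t_0)\|_\infty$ for $t\ge t_0$.*

(c) *$\|y-\tilde y\|_\infty\le C\sup_{t,x}\left|\int_0^t\Gamma(t-s,x)(u-\tilde u)(s)\,ds\right|$.*

(d) *For piecewise polynomial $u$, one can compute $y$, $f(u)$, and $d(\cdot,1)$ with error $\rho$ in time polynomial in $1/\rho$ and the length of $u$.*

*Proof.* For the bounds on $y$, and for (b) and (c), apply (2.3) to (2.1) at $x=1$ and insert the result into (2.1). Hölder continuity follows from (2.2) and the Lipschitz continuity of $y_0$. The adjoint satisfies an equation of the same type. Its terminal value is Lipschitz continuous because the maximum principle bounds $y_x$. Finally, by (a) and (2.3), the product rectangle rule with step $\Delta$ solves both Volterra equations with error $O(\Delta^{1/2})$. ∎

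For an integer $1/h$, let $\mathcal U_h$ consist of the controls $u_{min}+\theta(u_{max}-u_{min})$ for which $\theta$ is constant on each cell of the uniform mesh of width $h$, with values in $\{0,h,\dots,1\}$.

**LEMMA 2.2.** $\min_{\mathcal U_h}f\le f^*+Ch^{1/2}$.

*Proof.* Let $u\in\mathcal U$, and let $\bar u$ be its cellwise average. Averaging and rounding the function $\theta$ that represents $u$ gives $\tilde u\in\mathcal U_h$ with $|\tilde u-\bar u|\le Ch$.

In $\int_0^t\Gamma(t-s,x)(u-\bar u)\,ds$, the cells within $h$ of $t$ contribute $O(h^{1/2})$. On each other cell $u-\bar u$ has mean zero, so these contribute at most $Ch\int_h^1s^{-3/2}ds$. Now use Lemma 2.1(c) and $\|\bar u\|_2\le\|u\|_2$. ∎

### 2.2. The Main Estimate.

For $\lambda\ge0$ define $X_\lambda(t)=\int_0^te^{-\lambda(t-s)}q(s)\,ds$.

**THEOREM 2.3.** *For $0<\rho\le1/2$ there is an explicit set $\Sigma_\rho$ of $O(\log^2(1/\rho))$ nonnegative rationals with the following property. If two controls in $\mathcal U$ satisfy $|X_\lambda(t)-\tilde X_\lambda(t)|\le\rho^4$ for all $\lambda\in\Sigma_\rho$, then $\|y(t)-\tilde y(t)\|_\infty\le C\rho$.*

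*Proof.* Cover $[1,\pi^2\rho^{-2}]$ by $O(\log(1/\rho))$ intervals $[a,3a/2]$ with $a=(3/2)^j$. Let $\Sigma_\rho$ consist of $0$ and of $r=\lceil2\log_2(1/\rho)\rceil$ equally spaced nodes in each interval, endpoints included.

On $[a,3a/2]$, polynomial interpolation of $\lambda\mapsto e^{-\lambda s}$ has error at most
$$(as/2)^re^{-as}/r!\le2^{-r}$$
for every $s\ge0$. The Lebesgue constant is at most $2^r$. Hence for $\lambda=n^2\pi^2$ with $n\le1/\rho$,
$$|X_\lambda(t)-\tilde X_\lambda(t)|\le C2^{-r}+2^r\rho^4\le C\rho^2.$$
For $n>1/\rho$ the same difference is at most $C/n^2$. Summation in (2.1) gives the result. ∎

## 3. The Algorithm.

Let $\rho=h^2$. For a control defined on $[0,t]$, its *signature* is a computed list of integer multiples of $\rho^4/2$ that approximate $X_\lambda(t)$, $\lambda\in\Sigma_\rho$, within $\rho^4/2$. Its *accumulated cost* is $\int_0^t(\eta y(\cdot,1)+\alpha u^2/2)\,ds$.

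Let $S_0$ contain only the empty control. For $i=1,\dots,1/h$ do the following.

1. Extend each member of $S_{i-1}$ to $[0,ih]$ in all the ways that $\mathcal U_h$ permits.
2. Compute the signature of each extension, and its accumulated cost within $\rho$.
3. For each signature that occurs, put into $S_i$ one extension of least computed cost.

Finally evaluate $f$ within $\rho$ on $S_{1/h}$, and return the best control and its value.

**THEOREM 3.1.** *Let Assumption 2.1 hold. With $h$ a sufficiently small multiple of $\epsilon^2$, the algorithm returns $u\in\mathcal U$ with $f(u)\le f^*+\epsilon$, and $f^*$ within $\epsilon$. Its running time is at most $\exp(C\log^3(1/\epsilon))$.*

*Proof.* Let $V_i$ be the minimum of $f$ over those members of $\mathcal U_h$ whose restriction to $[0,ih]$ lies in $S_i$. Take $u$ attaining $V_{i-1}$. Its restriction to $[0,ih]$ is formed in step 1. Replace this restriction by the member of $S_i$ with the same signature, and leave $u$ unchanged afterwards.

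The accumulated cost rises by at most $2\rho$. By Theorem 2.3 and Lemma 2.1(b), the rest of the cost changes by at most $C\rho$. Thus $V_i\le V_{i-1}+C\rho$, and Lemma 2.2 gives
$$V_{1/h}\le f^*+Ch^{1/2}+Ch.$$

Since $|X_\lambda|\le C$, the number of signatures is at most $(C\rho^{-4})^{|\Sigma_\rho|}\le\exp(C\log^3(1/\epsilon))$. The work per signature is polynomial in $1/\epsilon$ by Lemma 2.1(d). ∎

When $\alpha>0$, all of the nonconvexity is carried by a coarse mesh with $O(1/\alpha)$ cells.

**THEOREM 3.2.** *Let Assumption 2.1 hold with $\alpha>0$. Then the output of Theorem 3.1 can also be obtained in time $\epsilon^{-C/\alpha}$.*

*Proof.* Let $u,u+v\in\mathcal U$ have states $y$ and $y+e$. Integration by parts with (1.3) gives
$$f(u+v)-f(u)-(\nabla f(u),v)=\frac\alpha2\|v\|_2^2+\frac12\|e(1,\cdot)\|_2^2+\int_0^1d\,\big[g(y+e)-g(y)-g'(y)e\big]\Big|_{x=1}dt.$$
By (2.3), the last term is at least $-C\|k*v\|_2^2$.

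Let $\Pi$ be cellwise averaging on $l$ equal cells. By (2.2), the kernel of $v\mapsto k*(v-\Pi v)$ has absolute row and column integrals $O(l^{-1/2})$, and these bound its norm on $L^2$. The right side above is therefore at least
$$(\alpha/2-C_0/l)\|v\|_2^2-C_0\|\Pi v\|_2^2,$$
with $C_0$ depending only on $\Lambda$. Take $l=\lceil2C_0/\alpha\rceil$. Then $F_p(u)=f(u)+C_0\|\Pi u-p\|_2^2$ is convex on $\mathcal U$ for every step function $p$ on the coarse mesh.

There is a grid of at most $(C/\epsilon)^{l/2}$ such functions for which $f\le\min_pF_p\le f+\epsilon/4$ on $\mathcal U$. Minimize each $F_p$ within $\epsilon/4$ on the convex hull of $\mathcal U_h$, which is parametrized by a cube. The projected subgradient method does this in time polynomial in $1/\epsilon$, with gradients supplied by Lemma 2.1(d). Lemma 2.2 completes the proof. ∎

Suppose that $\alpha>0$ and that the global minimizer $u^*$ is unique. The computed controls $u_\epsilon$ then converge weakly to $u^*$, and compactness of (2.1) and its adjoint gives $\mathcal P(\mathcal K(u_\epsilon))\to u^*$ uniformly. For small $\epsilon$ we thus obtain an initial iterate in the norm that the local theory of [8] requires.

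## 4. Hard Examples.

We encode a formula in a system of finite constraints placed along the time axis. In §§ 4.1 and 4.2 we store almost all of its variables in a field generated by the kernel $t^{-1/2}$. In § 4.3 we remove the remaining variables, and in § 4.4 we realize the result as an instance of (1.1).

Throughout, $L$ is a large integer and $M=2^L$. All constants are absolute, and every construction takes time $2^{O(L)}$.

### 4.1. Networks and Links.

A *word* is a variable with values in $\{0,\dots,M-1\}$. A *check* is a tabulated relation among at most 73 words. A *network* is a set of checks placed at distinct multiples of $1/M$ in $[0,1]$. A word is *alive* from its first check to its last. The *width* of the network is the largest number of words alive at one time.

Some checks are *ports*. A port at time $s$ carries either a *mass* $p_s$ or a *prediction* $\psi_s$. These are tabulated functions of its words. Their values are multiples of $M^{-9}$, with $|p_s|\le M^2$ and $|\psi_s|\le M^4$. An assignment of the words generates the *field*
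$$\varphi(t)=\sum_{s<t}p_s(t-s)^{-1/2},$$
which is bounded by $M^4$ at multiples of $1/M$. The assignment is *$\delta$-feasible* if it satisfies every check and $|\varphi(t)-\psi_t|\le\delta$ for every prediction.

For finitely supported functions put
$$\langle v,w\rangle=\sum_{s<t}v(t)w(s)(t-s)^{-1/2},$$
and let $1_s$ denote the indicator of $\{s\}$.

Let $G=128$. Let $m$ be the largest power of two with $C_1^m\le M/2$, where $C_1>1$ is the constant in (4.2) below. Fix an integer $K\ge2$, independent of $L$, such that $K^{m/8}\ge M^8$. Set
$$n_0=\lfloor m/(8G(2K+5))\rfloor.$$
Both $m$ and $n_0$ lie between positive multiples of $L$.

A *period* is a power of two $D\le1$ such that $h=D/(4Gm)\ge1/M$. Its *windows* are $I_i=[iD/G,(i+1)D/G]$, $i\in\mathbb Z$, and its *instants* are the odd multiples of $h$. Each window has $2m$ instants. The first $m$ are for receiving and the last $m$ for sending.

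A *link* of index $i$ is a pair $(w,v)$ of vectors of Euclidean norm at most one, whose entries are multiples of $M^{-9}$. The vector $w$ is supported on the sending instants of $I_i$, and $v$ on the receiving instants of $I_{i+G}$. The *span* of index $i$ is $I_i\cup\dots\cup I_{i+G}$. It has length at most $2D$.

**LEMMA 4.1.** *Let $O$ be a set of multiples of $1/M$ in $[0,1]$, with at most $m/8$ points in any interval of length $(2K+2)D$. For all indices whose spans lie in $[0,1]$ one can construct $n_0$ links each, so that*

$$\langle v,w\rangle\ge M^{-1},\qquad|\langle v,w'\rangle|,\ |\langle v,1_s\rangle|,\ |\langle1_s,w\rangle|\le M^{-6} \tag{4.1}$$

*for any two different links $(w,v)$, $(w',v')$ and any $s\in O$.*

*Proof.* List the sending instants in reverse order. The matrix of $\langle v,w\rangle$ is then
$$\mathcal H=\big((a+2h(j+j'))^{-1/2}\big)_{0\le j,j'<m},\qquad0<a\le8Gmh,$$
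and
$$c^T\mathcal Hc=\pi^{-1/2}\int_0^\infty\lambda^{-1/2}e^{-a\lambda}\Big(\sum_jc_je^{-2hj\lambda}\Big)^2d\lambda.$$
Restrict the integral to $1/(2h)\le\lambda\le1/h$, where $e^{-a\lambda}\ge e^{-8Gm}$. Expansion in Legendre polynomials shows that the coefficients of a polynomial of degree less than $m$ are at most $C^m$ times its norm in $L^2(e^{-2},e^{-1})$. Hence

$$c^T\mathcal Hc\ge C_1^{-m}|c|^2\ge2M^{-1}|c|^2. \tag{4.2}$$

We choose the links one at a time. Call a point, or the span of another link, *near* if it is within $KD$ of the current span. Impose the following linear conditions.

* $w$ and $v$ annihilate all polynomials of degree less than $m/8$.
* $\langle1_s,w\rangle=\langle v,1_s\rangle=0$ for all near $s\in O$.
* $\langle v',w\rangle=\langle v,w'\rangle=0$ for all near links already chosen.

There are at most $(2K+5)Gn_0\le m/8$ near links. The conditions therefore confine $w$ and $v$ to subspaces $W$ and $V$ of dimension at least $5m/8$. So there is a unit vector $w\in W$ with $\mathcal Hw\in V$. With $v=\mathcal Hw/|\mathcal Hw|$, (4.2) gives $\langle v,w\rangle\ge2/M$.

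For a point that is not near, the pairing either vanishes or can be estimated by a Taylor expansion of the kernel. The vanishing moments bound it by $2m^{1/2}D^{-1/2}K^{-m/8}$. Pairing with a link that is not near costs another factor $m^{1/2}$. Both bounds are less than $M^{-7}$.

To compute the links, do this linear algebra with kernel values rounded to multiples of $M^{-9}$, and truncate the resulting vectors likewise. This changes each estimate by less than $M^{-7}$, so (4.1) holds. ∎

### 4.2. Reduction of the Width.

**LEMMA 4.2.** *Let a network have width at most $R$, and let its set of ports satisfy the hypothesis of Lemma 4.1 for the period $D$. Suppose that, for every $t$, at most $E$ of the words alive at $t$ occur in checks within $2D$ of $t$. Let $1\le n\le n_0$. Let $\tau\ge1/M$ be a power of two such that $n\tau<h/2$ and no check is within $n\tau$ of an instant.*

*Then one can construct a network of width at most $\max(R-n,\,E+2Gn)$. Its additional checks are at multiples of $\tau$ within $n\tau$ of instants, and its additional ports are at instants. For $\delta\le M^{-3/2}$, a $\delta$-feasible assignment of either network yields a $(\delta+M^{-3})$-feasible assignment of the other.*

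*Proof.* Call a word *idle for $i$* if it is alive throughout the span of index $i$ and occurs in no check there. In increasing order of $i$, choose a block $B_i$ of $n$ words that are idle for $i$ and are not in $B_{i-G}\cup\dots\cup B_{i-1}$. If there are fewer than $n$ such words, take them all.

Give each $x\in B_i$ its own link $(w,v)$ of index $i$, and replace $x$ by a fresh copy $x'$ in all checks after the span. If a word is chosen again, this is applied to its latest copy. We add three kinds of checks.

1. At each sending instant $s$ of $I_i$, a chain of at most $n$ checks ending at $s$ forms $\sum_{x\in B_i}xw(s)$, one term at a time. The last check is a port with this sum as its mass.
2. At each receiving instant $t$ of $I_{i+G}$, a port has a new unknown number $\psi_t$ as its prediction. At most $n$ following checks add $v(t)\psi_t$ to one running sum for each link.
3. The last update of each running sum also requires

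$$\Big|\sum_tv(t)\psi_t-\sigma x'\Big|\le\frac1{3M}, \tag{4.3}$$

where $\sigma$ is $\langle v,w\rangle$ rounded to a multiple of $M^{-9}$.

Every auxiliary number is a multiple of $M^{-18}$ bounded by $M^5$, so it fits in 24 words. A check involves at most three numbers and one further word. At most $n+2$ numbers, and hence at most $72n$ auxiliary words, are alive at any time. Different copies of a word are never alive together.

To bound the width, let $t\in I_j$. The blocks $B_{j-G+1},\dots,B_{j-1}$ are disjoint. Their words were alive at $t$, and now none of their copies is. If each block has $n$ words, the new width at $t$ is at most
$$R-(G-1)n+72n\le R-n.$$
Otherwise fewer than $(G+1)n$ words are idle for one of these indices. Every other word alive at $t$ has a check in the span of that index. The new width at $t$ is then at most $E+(G+1)n+72n\le E+2Gn$.

It remains to compare the assignments. There are at most $M$ links and $M+1$ old ports. Whenever the checks of the first kind hold, (4.1) shows that the new masses change the field at each old port by at most $M^{-3}$. It also gives, for each link,

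$$\sum_tv(t)\varphi(t)=\sigma x+O(M^{-3}). \tag{4.4}$$

This holds regardless of the values of the old masses.

Given an old assignment, set $x'=x$ and let each new prediction be the rounded field. Then (4.4) implies (4.3). Conversely, for a $\delta$-feasible new assignment, (4.3) and (4.4) give
$$\sigma|x-x'|\le1/(3M)+m^{1/2}\delta+O(M^{-3})<\sigma.$$
Hence $x'=x$ for every link, and identifying the copies gives the required old assignment. ∎

**PROPOSITION 4.3.** *Given a 3-CNF formula with $N$ variables, one can construct, with $L=O(N^{1/3})$, a network of width at most $512$ with the following property. It has an $M^{-2}$-feasible assignment if the formula is satisfiable, and no $6M^{-2}$-feasible assignment otherwise.*

*Proof.* Fix a power of two $b\ge128(K+1)G$. Let $J$ be the largest integer with $J\le m/16$ and $b^J\le M^{1/2}$. Then $J$ is of order $L$, so we can choose $L=O(N^{1/3})$ with $N\le Jn_0L$.

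Pack the Boolean variables into at most $Jn_0$ words. Place the $O(N^3)$ distinct clauses as checks at distinct multiples of a power of two $D_1=L^{-O(1)}$. This network has no ports.

*First stage.* For $j=1,\dots,J$, apply Lemma 4.2 with
$$D_j=D_1b^{1-j},\qquad h_j=D_j/(4Gm),\qquad n=n_0,\qquad\tau=h_J/(4m).$$
The times of the clauses and the instants of the different steps are distinct multiples of $h_J$. Since $2n_0\tau<h_J$, the condition on $\tau$ holds. An interval of length $(2K+2)D_j$ contains at most
$$\sum_{i=1}^{j-1}\big(1+(4K+4)Gmb^{i-j}\big)\le J+m/16\le m/8$$
earlier ports, as required.

We next bound $E$ at step $j$. The interval $[t-2D_j,t+2D_j]$ contains at most five clauses and meets at most two windows of each earlier step. The checks of one earlier step in this interval therefore involve $O(n_0)$ words alive at $t$. These are copies of at most $4n_0$ transmitted words and of at most $72n_0$ auxiliary words.

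Suppose that two steps $i'<i<j$ both have checks in the interval. Their instants are at least $h_i$ apart, so $h_i\le5D_j$, that is, $b^{j-i}\le20Gm$. Only $O(\log L)$ steps can therefore contribute, and $E=O(n_0\log L)$. After $J$ steps the width is $O(n_0\log L)$.

*Second stage.* Suppose that the width is at most $R$, where $R\ge512$, and that all checks lie at multiples of $\tau_0$. Apply Lemma 4.2 with
$$D=\tau_0/b,\qquad\tau=h/(4m),\qquad n=\min(n_0,\lfloor R/(4G)\rfloor).$$
An interval of length $(2K+2)D$ contains at most one check, so $E\le73$ and $E+2Gn\le R-n$. The bound on the width thus falls to $R-n$. After $O(\log L)$ repetitions it is below $512$.

Each repetition refines the grid by a factor $O(L^2)$. The final spacing is at least $M^{-1/2}2^{-O(\log^2L)}\ge1/M$, so every step was admissible. The $O(L)$ losses of $M^{-3}$ add up to less than $M^{-2}$. ∎

### 4.3. Removal of the Remaining Words.

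A *pulse problem of size $Z$* consists of times $s_1<s_2<\cdots$ in $(0,L^{-2}]$ and, for each time, a list of at most $Z$ triples $(x,c,r)$. We call their entries mass, center, and radius. All these numbers are multiples of $1/Z$ and are bounded by $Z$. The *defect* of a choice of one triple from each list is
$$\max_j\Big(\Big|\sum_{i<j}x_i(s_j-s_i)^{-1/2}-c_j\Big|-r_j\Big).$$
Different choices now interact only through the field.

**LEMMA 4.4.** *From the network of Proposition 4.3 one can construct a pulse problem whose size is a power of two $Z$ with $M\le Z\le2^{O(L)}$. If the formula is satisfiable, some choice has defect at most $0$. Otherwise every choice has defect at least $1/Z$.*

*Proof.* Put $\delta=M^{-2}$, $Q=M^{512}$, and $t_i=i/M$ for $0\le i\le M$. A *state* at $t_i$ is an assignment of the words alive at $t_i$ that satisfies the check there, if there is one. Consecutive states are *compatible* if they agree on their common words. Let $p_i(a)$ be the mass emitted in state $a$, taken as zero if there is none. Number the states $a=1,2,\dots$, at most $Q$ of them, so that $p_i(a)$ is nonincreasing in $a$.

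We transmit the state by a train of dipoles, whose field is strong nearby and negligible at a distance. Let $A=10M^4$ and $H=100QA$. Let $P$ be the least power of two with $4QH/\sqrt P\le\delta$, and put $\tau=1/(2PM)$. For a small power of two $\theta$, fixed below, set
$$\mu=\big\lceil\big((\tau-\theta)^{-1/2}-\tau^{-1/2}\big)^{-1}\big\rceil.$$
A *dipole of strength $S$ at $s$* consists of the mass $\mu S$ at $s$ and the mass $-\mu S$ at $s+\theta$. Its field at $s+\tau$ is at most $-S$. At all times from $s+j\tau$ on, $j\ge1$, its field lies in $[-2Sj^{-3/2},0]$.

In state $a$, *segment $i$* consists of dipoles at $t_i+l\tau$, $-P\le l<P$. Their strength is $aH$ for $l<0$ and $aA$ for $l\ge0$. The mass $p_i(a)$ is added to the pulse at $t_i$.

Consider the field that all earlier segments produce in segment $i$, whatever their states. The added masses contribute at most $M^4$. The dipoles contribute at most $6QA+\delta$ before $t_i$, and at most $4QH/\sqrt P\le\delta$ from $t_i$ on. This field is therefore bounded by $r-\delta$, where
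$$r=7QA\ \text{ before }t_i,\qquad r=2M^4\ \text{ from }t_i\text{ on}.$$

Now take any pulse of segment $i$ other than its first, or the first pulse of segment $i+1$. Let $F(a)$ be the field there of the preceding pulses of segment $i$ in state $a$. We claim that

$$|F(a)-F(a')|\ge3r\qquad\text{for }a\ne a'. \tag{4.5}$$

At the first pulse of a dipole, every contribution to $F(a)$ is nonincreasing in $a$. The preceding dipole alone separates consecutive values by at least $H$ up to time $t_i$, and by at least $A$ afterwards. At the second pulse of a dipole, the first pulse dominates, and the separation is at least $\theta^{-1/2}-12QH-2M^2\tau^{-1/2}$. This exceeds $H$ for a suitable $\theta=2^{-O(L)}$, which proves (4.5).

Let $x(a)$ be the mass of a given pulse in state $a$. Its list is as follows.

* Ordinarily it consists of the triples $(x(a),F(a),r)$.
* At a time $t_i$ that has a prediction, it consists of the triples $(x(a),F(a)+\psi_{t_i}(a),3\delta)$.
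* At the first pulse of segment $i+1$, it consists of the triples $(x(a),F(a'),r)$, where the state $a'$ at $t_i$ is compatible with the state $a$ at $t_{i+1}$.
* At the very first pulse, it consists of the triples $(x(a),0,0)$.

Centers are rounded to multiples of $\delta$. If a list is empty, the formula is unsatisfiable and the reduction may stop.

A $\delta$-feasible assignment gives a choice of defect at most $0$. Conversely, consider a choice of defect at most $\delta$. By (4.5) and induction over the pulses, all pulses of a segment have the same state, and consecutive states are compatible. At a prediction this step uses the separation $H$ and the bound $|\psi|\le M^4$.

We thus obtain an assignment that satisfies all checks. At a prediction, the radius, the defect, the rounding, and the earlier dipoles add up to at most $6\delta$. So the assignment is $6\delta$-feasible.

Finally, translate the times and multiply them by a power of $1/4$, so that they lie in $(0,L^{-2}]$. This multiplies all fields by a power of two, and we scale the centers and radii accordingly. A sufficiently large $Z=2^{O(L)}$ then has the stated properties. ∎

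### 4.4. The Control Problem.

We first allow arbitrary real masses. For a vector $\xi$ put $\varphi_\xi(t)=\sum_{s_j<t}\xi_j(t-s_j)^{-1/2}$, and let $\kappa=1/(10Z)$. For each $j$ introduce two *tests*, each consisting of a time and a set:
$$\Big(s_j+Z^{-24},\ \bigcup\,[xZ^{12}-Z^3,\,xZ^{12}+Z^3]\Big),\qquad\Big(s_j+Z^{-12},\ \bigcup\,[xZ^6+c-r,\,xZ^6+c+r]\Big).$$
The unions run over the $j$th list. Denote the tests by $(T_i,A_i)$.

**LEMMA 4.5.** *If the formula is satisfiable, there is $\xi$ with $|\xi|_\infty\le Z$ and $\operatorname{dist}(\varphi_\xi(T_i),A_i)\le\kappa$ for all $i$. Otherwise, for every $\xi$ with $|\xi|_\infty\le7Z$, one of these distances exceeds $4\kappa$.*

*Proof.* On $[s_j,s_j+Z^{-12}]$, the field of the pulses before $s_j$ is at most $Z^3$ and varies by at most $Z^{-8}$. This gives the first assertion.

Suppose that all distances are at most $4\kappa$. By the first test, each $\xi_j$ is within $3Z^{-9}$ of a listed mass $x_j$. By the second, some triple $(x,c,r)$ in the $j$th list satisfies
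$$\Big|(x_j-x)Z^6+\sum_{i<j}x_i(s_j-s_i)^{-1/2}-c\Big|\le r+5\kappa.$$
Distinct masses differ by at least $1/Z$, so $x=x_j$. These triples form a choice of defect at most $5\kappa<1/Z$, and the formula is satisfiable. ∎

**THEOREM 4.6.** *Assume ETH. There is $c>0$ such that no deterministic algorithm computes $f^*$ within $\epsilon$ in time $O(\exp(c\log^3(1/\epsilon)))$ for all inputs of length at most $1/\epsilon$ that satisfy Assumption 2.1 with*
$$\Lambda=1,\qquad y_0=z=0,\qquad u_{min}=-1,\qquad u_{max}=1,\qquad\alpha=0.$$
*The same holds with $\alpha=\epsilon$.*

*Proof.* We construct $g$ and $\eta$ from the tests.

*Controls as masses.* Let $\omega=Z^{-50}$, $\omega_1=Z^{-110}$, and $\lambda=\omega/(2Z\sqrt\pi)$. Call $[s_j-\omega,s_j+\omega]$ the $j$th *slot*. Write $u=-1+v$, where $0\le v\le2$, and define $\xi_j$ by
$$\int_{s_j-\omega}^{s_j+\omega}v\,dt=\frac\omega{2Z}(\xi_j+Z).$$
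Then $|\xi_j|\le7Z$. Every $\xi$ with $|\xi|_\infty\le Z$ arises from some $v$ supported in the middle halves of the slots.

Call $u$ *concentrated* if the integral of $v$ over the part of $[0,2L^{-2}]$ outside the slots is at most $\omega_1$. We claim that, if $u$ is concentrated and $|g|\le\omega_1$, then

$$y(t,1)=Y_i+\lambda\varphi_\xi(T_i)+O(Z^{-55})\qquad\text{for }|t-T_i|\le\omega_1, \tag{4.6}$$

where
$$Y_i=-2\sqrt{T_i/\pi}+\lambda Z\sum_{s_j<T_i}(T_i-s_j)^{-1/2}.$$

Indeed, Poisson summation gives $k(t)=(\pi t)^{-1/2}+O(e^{-L^2/4})$ for $t\le3L^{-2}$. This error is negligible because $Z\le2^{O(L)}$. Moving the mass in each slot to its midpoint changes (2.1) by $O(Z\omega^2Z^{36})=O(Z^{-63})$. The part of $v$ outside the slots, the term $g$, and the change from $T_i$ to $t$ each contribute $O(\omega_1^{1/2})$. This proves (4.6). Its error is $o(\lambda\kappa)$.

*The boundary law.* Let $\mathcal A=\bigcup_i(Y_i+\lambda A_i)$. The points $Y_i$ are at least $Z^{-13}$ apart, whereas $\lambda A_i$ and $\lambda\varphi_\xi(T_i)$ are $O(Z^{-36})$. So in (4.6) only the $i$th set matters for the distance from $y(t,1)$ to $\mathcal A$.

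Choose a cubic spline $0\le g_0\le1$ that vanishes within distance $2\lambda\kappa$ of $\mathcal A$ and equals one beyond distance $3\lambda\kappa$.

*The observation.* Choose a cubic spline $0\le\chi\le1$ that equals one on $[0,2L^{-2}]$ outside the slots. It is to vanish on the middle halves of the slots and for $t\ge3L^{-2}$. Let $\beta_i\ge0$ be cubic splines of integral one, supported in $|t-T_i|\le\omega_1$, and put $\beta=\chi+\sum_i\beta_i$.

All these splines can be formed from B-splines on a dyadic grid of spacing $Z^{-O(1)}$. Choose a rational $\nu=Z^{-O(1)}$, $\nu\le\omega_1$, such that $\nu g_0$ and $\nu\beta$ have $C^2$ norm at most $1/2$. Set
$$g=\nu g_0,\qquad\eta(t)=-\nu\int_t^1\tilde k(s-t)\beta'(s)\,ds,\qquad\tilde k(t)=2\sum_{n\ge0}e^{-(n+1/2)^2\pi^2t}.$$

The Laplace transforms of $k$ and $\tilde k$ are $\coth\sqrt p/\sqrt p$ and $\tanh\sqrt p/\sqrt p$. Hence $k*\tilde k=1$ and $\int_0^\infty\tilde k=1$. It follows that $|\eta|,|\eta'|\le1/2$ and $\int_s^1k(t-s)\eta(t)\,dt=\nu\beta(s)$. With $f_0=-\nu\int_0^1\beta$, (2.1) gives the exact formula

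$$f(u)-f_0=\nu\int_0^1\beta v\,dt+\nu^2\int_0^1\beta\,g_0(y(t,1))\,dt+\frac12\|y(1,\cdot)\|_2^2+\frac\alpha2\|u\|_2^2. \tag{4.7}$$

Every term on the right is nonnegative.

*Unsatisfiable formulas.* If $u$ is not concentrated, the first term of (4.7) is at least $\nu\omega_1\ge\nu^2$. If $u$ is concentrated, Lemma 4.5 and (4.6) give $g_0(y(t,1))=1$ on the support of some $\beta_i$. The second term is then at least $\nu^2$. Thus $f^*\ge f_0+\nu^2$.

*Satisfiable formulas.* Up to time $t_0=3L^{-2}$, realize the vector $\xi$ of Lemma 4.5 with $v$ supported in the middle halves of the slots. The first term of (4.7) vanishes. By (4.6), $g_0(y(t,1))=0$ on the support of each $\beta_i$. So the second term is at most $3L^{-2}\nu^2$.

We have $\|y(t_0)\|_\infty=O(1/L)$, and we steer this state to zero by the flatness construction of [11]. Let $F(t)$ be the value at $x=0$ of its evolution with zero flux. Then $|F^{(n)}(t)|\le L^{-1}C^{n+1}n!$ for $t\ge1/4$. Let $\zeta$ be a Gevrey function of order $3/2$ that equals one for $t\le1/2$ and vanishes near $t=1$. The series
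$$\sum_{n\ge0}(\zeta F)^{(n)}(t)\,\frac{x^{2n}}{(2n)!}$$
solves the heat equation, agrees with the zero flux solution on $[1/4,1/2]$, and vanishes at $t=1$. Its flux $q$ is $O(1/L)$, so $u=q-g(y(\cdot,1))$ is admissible on $[t_0,1]$. Therefore
$$f^*\le f_0+3L^{-2}\nu^2+\alpha/2.$$

*Conclusion.* Replace $\eta$ by a rational piecewise linear approximation that satisfies Assumption 2.1 and changes $f$ by at most $\nu^2/10$. The data now have length $2^{O(L)}$. Choose $\epsilon=2^{-O(L)}$ so that $\epsilon\le\nu^2/10$ and the input has length at most $1/\epsilon$. For $\alpha\in\{0,\epsilon\}$, the value of $f^*$ within $\epsilon$ decides satisfiability.

Since $L=O(N^{1/3})$, we have $\log^3(1/\epsilon)=O(N)$. An algorithm as in the statement would decide 3-CNF satisfiability in time $2^{O(N^{1/3})}+2^{O(cN)}$. For small $c$ this contradicts ETH. ∎

Theorems 3.1 and 4.6 show that, under ETH, the worst case cost for the class in Assumption 2.1 is $\exp(\Theta(\log^3(1/\epsilon)))$. In particular, the problem is solvable in polynomial time for each fixed $\alpha>0$, but under ETH no algorithm is polynomial in $1/\epsilon$ and $1/\alpha$ together.

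## REFERENCES

[1] S. AARONSON, R. IMPAGLIAZZO, AND D. MOSHKOVITZ, *AM with multiple Merlins*, in Proc. 29th IEEE Conference on Computational Complexity, 2014, pp. 44–55.

[2] A. AHMAD ALI, K. DECKELNICK, AND M. HINZE, *Global minima for semilinear optimal control problems*, Comput. Optim. Appl., 65 (2016), pp. 261–288.

[3] D. BIENSTOCK AND G. MUÑOZ, *LP formulations for polynomial optimization problems*, SIAM J. Optim., 28 (2018), pp. 1121–1150.

[4] A. DEL PIA AND A. KHAJAVIRAD, *Treewidth and the complexity of box-constrained quadratic programs*, arXiv:2609.35595, 2026.

[5] B. HOUSKA AND B. CHACHUAT, *Global optimization in Hilbert space*, Math. Program., 173 (2019), pp. 221–249.

[6] O. H. IBARRA AND C. E. KIM, *Fast approximation algorithms for the knapsack and sum of subset problems*, J. ACM, 22 (1975), pp. 463–468.

[7] R. IMPAGLIAZZO AND R. PATURI, *On the complexity of k-SAT*, J. Comput. System Sci., 62 (2001), pp. 367–375.

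[8] C. T. KELLEY AND E. W. SACHS, *Multilevel algorithms for constrained compact fixed point problems*, SIAM J. Sci. Comput., 15 (1994), pp. 645–667.

[9] K. KUNISCH, S. VOLKWEIN, AND L. XIE, *HJB-POD-based feedback design for the optimal control of evolution problems*, SIAM J. Appl. Dyn. Syst., 3 (2004), pp. 701–722.

[10] C. LUBICH AND A. SCHÄDLE, *Fast convolution for nonreflecting boundary conditions*, SIAM J. Sci. Comput., 24 (2002), pp. 161–182.

[11] P. MARTIN, L. ROSIER, AND P. ROUCHON, *Null controllability of the heat equation using flatness*, Automatica, 50 (2014), pp. 3067–3076.

[12] S. A. VAVASIS, *Approximation algorithms for indefinite quadratic programming*, Math. Program., 57 (1992), pp. 279–311.
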